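# How to learn a treatment rule under an unknown baseline: minimax regret of semiparametric contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**: The reward in a contextual bandit is the sum of a baseline, which no action changes, and a treatment effect. Fast regret rates under a margin condition are known when the baseline is as simple as the effect. In this paper, the minimax regret is determined, up to logarithms, when the baseline is rougher. For two actions, a $\beta$-Hölder baseline, a $\gamma$-Hölder effect on $[0,1]^d$ and a regular decision boundary of odd contact order $k\le\gamma$, it is

$$T^{\,1-\frac{1+1/k}{2+1/\max(\beta,k)+(d-1)/\gamma}}.$$

For an affine effect this equals $T^{1/3}$ when $\beta\le1$ and $T^{1/(2\beta+1)}$ when $\beta\ge1$, so logarithmic regret is impossible. The learning framework estimates the effect both at single contexts and on small windows across the decision boundary. When $\beta>k$ the context density is assumed smooth, and it is proved that this assumption cannot be dropped in general. It is also proved that no policy adapts to every $\beta$.

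## 1. Introduction

A decision rule is easier to trust when it is simple. In medicine and in mobile health, the effect of an intervention may well follow a simple law, even though the outcome depends on the patient in a complicated way. Only the effect decides which action is better. One would therefore like a learning algorithm whose cost depends on the effect alone.

Zhao et al. [1] proposed a way of comparing models that suits this purpose. They regard two functions that differ by a constant as giving the same explanation. Accordingly, they replace the mean square error by the variance of the error, which they call the *interpretation distance*, and use it to keep a kernel model close to prior knowledge. That idea suggests studying rewards modulo a baseline in sequential decisions, which [1] does not consider, and the estimators below can be described in terms of a similar variance. None of the theorems of [1] is used.

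There are two main lines of earlier work. In the first, the whole reward is modelled. Goldenshluger and Zeevi [2] obtained regret of order $\log T$ for linear rewards under a margin condition. Perchet and Rigollet [3], Hu et al. [4] and Gur et al. [5] treated Hölder rewards. For smoothness $\beta$ and margin exponent $\alpha$, their rate is $T^{1-(1+\alpha)\beta/(2\beta+d)}$ up to logarithms, with regular decision regions assumed in [4]. A rough baseline spoils this bound however simple the effect is.

In the second line, the baseline is arbitrary. Greenewald et al. [6], Krishnamurthy et al. [7] and Kim and Paik [8] removed it by randomizing and centering, and obtained regret $\tilde O(\sqrt T)$ for linear effects. Carranza et al. [9] allowed general classes of effects. Kim et al. [10] obtained logarithmic regret for a fixed set of arms with a positive gap. These results suggest that the baseline costs nothing. The same is true for estimating the effect in a randomized trial [11], although not in an observational study [12].

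Several questions lie between the two lines. Do the fast rates survive an unknown baseline? If they do not, what is the optimal regret? Does partial smoothness of the baseline help, and can it be exploited without risk? To our knowledge these questions have not been answered, even for an affine effect in one dimension. This paper answers them. For example, with an affine effect, $d=10$ and $\beta=2$, the two lines give $T^{5/7}$ and $T^{1/2}$, while the optimal order is $T^{1/5}$.

## 2. Learning framework of contextual bandits

Let $\mathcal X=[0,1]^d$. Distances in $\mathbb R^d$ use the maximum norm, $|E|$ is Lebesgue measure, and $Q(c,r)=\{x\in\mathcal X:\|x-c\|\le r\}$ for $c\in\mathbb R^d$.

In round $t\le T$, a context $X_t$ is drawn independently from an unknown density $\rho$. The learner chooses $A_t\in\{-1,1\}$ and observes

$$Y_t=g(X_t)+A_t\tau(X_t)+\xi_t, \tag{1}$$

where the $\xi_t$ are independent standard normal variables. We call $g$ the baseline and $\tau$ the effect. The regret is

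$$R_T=\mathbb E\sum_{t=1}^T2|\tau(X_t)|\,\mathbf 1\{A_t\tau(X_t)<0\}. \tag{2}$$

For $s>0$, the norm $\|f\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of top order. The space $C^0$ here consists of all bounded measurable functions.

**Definition 1.** Fix an odd integer $k\ge1$, $\gamma\in[k,\infty]$, a finite $\beta\in[0,\gamma]$ and $L\ge1$. Write $S=\{\tau=0\}$ and $S^\delta=\{x\in\mathcal X:\operatorname{dist}(x,S)\le\delta\}$. The class $\mathcal P(\beta,\gamma,k)$ consists of the instances $(\rho,g,\tau)$ with the following properties.

- **(A1)** $\|g\|_{C^\beta}\le L$ and $\|\tau\|_{C^\gamma}\le L$. For $\gamma=\infty$, the latter means that $\tau$ is a polynomial of degree at most $k$ with $|\tau|\le L$.
- **(A2)** $1/L\le\rho\le L$. If $\beta>k$, then also $\|\rho\|_{C^\beta}\le L$.
- **(A3)** $S\ne\emptyset$ and $|\tau(x)|\ge\operatorname{dist}(x,S)^k/L$.
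- **(A4)** $|S^\delta\cap Q(c,r)|\le L\delta r^{d-1}$ for all $c$, $\delta>0$ and $0<r\le1$.
- **(A5)** $|Q(x,r)\cap\{a\tau>0\}|\ge r^d/L$ for all $x\in S$, $a=\pm1$ and $0<r\le1$.

Conditions (A3) and (A4) imply the margin condition with exponent $\alpha=1/k$. Condition (A5) is a regularity condition on the decision regions, of the kind used in [4]. The main case is $k=1$, where the effect crosses zero with nonzero slope. Every affine $\tau$ taking both signs satisfies (A3)–(A5) for some $L$.

Below, constants depend only on $d,k,\beta,\gamma,L$, and $T$ is sufficiently large. Put

$$s=\max(\beta,k),\qquad \varepsilon=T^{-\frac1{2+1/s+(d-1)/\gamma}},\qquad h=\varepsilon^{1/s},\qquad b=1/\lfloor\varepsilon^{-1/\gamma}\rfloor .$$

These scales satisfy

$$\varepsilon^{1/k}\le h\le b,\qquad 1\le T\varepsilon^2hb^{d-1}\le2^{d-1}. \tag{3}$$

## 3. Interpretation distance of a reward model

### 3.1 Evaluation at one context

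Let $f^*(x,a)=g(x)+a\tau(x)$, and let actions follow a rule $\pi(a|x)$. For a model $aq(x)$, the variance of the error over the action is

$$\operatorname{Var}_{a\sim\pi(\cdot|x)}\big(aq(x)-f^*(x,a)\big)=4\pi(1|x)\pi(-1|x)\big(q(x)-\tau(x)\big)^2. \tag{4}$$

The baseline has disappeared. If the action is a fair coin, then $AY$ is an unbiased estimate of the minimizer $\tau(x)$. However, (4) vanishes wherever the rule is deterministic, and a rule with small regret is nearly deterministic at most contexts.

### 3.2 Evaluation on a window

A deterministic rule still uses both actions in a window that crosses its boundary. Suppose $\beta>k$, and let $\Pi$ be the polynomials of degree less than $\beta$. On $Q=Q(c,h)$ define

$$\mathcal E_Q(q)=\min_{u\in\Pi}\frac1{|Q|}\int_Q\sum_a\pi(a|x)\big(aq(x)-f^*(x,a)-u(x)\big)^2dx. \tag{5}$$

With constants in place of $\Pi$, this is the variance of the error on the window. Call $Q$ *balanced* if

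$$\int_Q\pi(a|x)\,dx\ge c_0h^d\quad\text{for }a=\pm1,\qquad c_0=2^{-d-1}/L .$$

Let $\chi(x)$ be the vector of monomials of degree less than $\beta$ in $(x-c)/h$, and let $G_a=h^{-d}\int_Q\chi\chi^\top\pi(a|x)\,dx$. Minimizing (5) over $q\in\Pi$ amounts to fitting a polynomial to each action separately. The value of the minimizer at $z\in Q$ is therefore $|Q|^{-1}\int_Q\sum_aW_z\,\pi f^*$, where

$$W_z(x,a)=\frac a2\,\frac{|Q|}{h^d}\,\chi(z)^\top G_a^{-1}\chi(x). \tag{6}$$

These are the local polynomial weights of regression discontinuity analysis [13, 14]. The use of an algorithm's own boundary as an experiment appears in [15], and randomization near a threshold is studied in [16].

**Lemma 1.** If $Q$ is balanced and $z\in Q$, then $|W_z|\le C$, and

$$\frac1{|Q|}\int_QW_z(x,a)\pi(a|x)p(x)\,dx=\frac a2\,p(z)\qquad(p\in\Pi,\ a=\pm1). \tag{7}$$

**Proof:** After rescaling, $\pi(a|\cdot)\mathbf 1_Q$ is a function from $[-1,1]^d$ to $[0,1]$ with integral at least $c_0$. Such functions form a weak-\* compact set, on which $G_a$ is continuous. Each $G_a$ is positive definite, because a nonzero polynomial vanishes only on a null set. Hence $\|G_a^{-1}\|\le C$, which bounds $W_z$. Substituting $p=\chi^\top\theta$ gives (7). □

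## 4. Error estimate of the local models

### 4.1 Approximation error estimate

One reward from a balanced window serves as a noisy evaluation of $\tau$ at any chosen point of the window.

**Lemma 2.** Suppose $\beta>k$, $Q$ is balanced and $z\in Q$. Let $X$ have the law $\rho$ conditioned on $Q$, let $A\sim\pi(\cdot|X)$, and let $Y$ follow (1). Then $y=W_z(X,A)Y$ satisfies

$$|\mathbb Ey-\tau(z)|\le C\big(\varepsilon+h|\tau(z)|\big), \tag{8}$$

and $y-\mathbb Ey$ is $C$-sub-Gaussian.

**Proof:** Let $\bar\rho$ be the average of $\rho$ on $Q$. The function $\rho(g+a\tau)$ has bounded $C^\beta$ norm. On $Q$ it is within $Ch^\beta=C\varepsilon$ of its Taylor polynomial at $z$. By Lemma 1,

$$\mathbb Ey=\frac1{\bar\rho}\sum_a\frac a2\,\rho(z)\big(g(z)+a\tau(z)\big)+O(\varepsilon)=\frac{\rho(z)}{\bar\rho}\,\tau(z)+O(\varepsilon).$$

Since $\beta>1$, the density is Lipschitz, so $\rho(z)/\bar\rho=1+O(h)$. Finally, given $(X,A)$, the variable $y$ is normal with bounded mean and bounded variance. □

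Partition $\mathcal X$ into cubic *cells* of side $b$. On each cell, let $\phi(x)\in\mathbb R^m$ be the vector of monomials in the rescaled coordinates, of degree less than $\gamma$ (at most $k$ if $\gamma=\infty$). Multiply it by a constant so that $\|\phi\|_2\le1$. By Taylor's theorem, each cell $B$ has a vector $\theta_B$ with

$$\|\theta_B\|_2\le C,\qquad |\tau-\theta_B^\top\phi|\le C\varepsilon\ \text{ on }B. \tag{9}$$

### 4.2 Sample error estimate

In each round the learner stores at most one *record* $(z_t,y_t)$. From the records made before round $t$ with $z_i\in B$, define for $x\in B$

$$V=I+\sum_i\phi(z_i)\phi(z_i)^\top,\quad \hat\tau_t(x)=\phi(x)^\top V^{-1}\sum_i\phi(z_i)y_i,\quad \ell_t(x)=\|\phi(x)\|_{V^{-1}}.$$

We call $\ell_i=\ell_i(z_i)$ the leverage of record $i$. With $\Lambda=C_0\sqrt{\log T}$, define the width and the *undecided set* by

$$w_t=\Lambda\max(\ell_t,\varepsilon),\qquad U_t=\{|\hat\tau_t|\le w_t\}.$$

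**Lemma 3.** The records of each cell satisfy $\sum_i\ell_i^2\le2\log\det V\le2m\log(1+T)$.

**Proof:** Record $i$ multiplies $\det V$ by $1+\ell_i^2$, and $\ell_i\le1$. The eigenvalues of $V$ are at most $1+T$. □

**Definition 2.** The records are *admissible* if the following hold for some filtration $(\mathcal G_t)$.

1. The decision to record in round $t$ and the point $z_t$ are $\mathcal G_t$-measurable, and $y_t$ is $\mathcal G_{t+1}$-measurable.
2. Given $\mathcal G_t$, the pair $(z_t,y_t)$ satisfies both conclusions of Lemma 2.
3. $z_t\in U_t$ and $\ell_t(z_t)>\varepsilon$.

Discarding records of small leverage, to keep bias from accumulating, is a device of Zhang et al. [17].

**Lemma 4.** For a suitable $C_0$ and admissible records, with probability at least $1-1/T$ the event

$$E_t=\{|\hat\tau_t-\tau|\le w_t\text{ on }\mathcal X\}$$

holds for every $t\le T$.

## 5. Optimal regret bound and the equilibrium problem

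In the lower bounds, $L$ is at least a constant depending on $d,k,\beta,\gamma$. Policies may depend on $T$ and on the parameters of the class.

**Theorem 1.** The policy of Section 6 satisfies, on all of $\mathcal P(\beta,\gamma,k)$,

$$R_T\le C\,T^{e}\log^3T,\qquad e=1-\frac{1+1/k}{2+1/\max(\beta,k)+(d-1)/\gamma}.$$

If $\beta\le k$, the bound still holds when $g(X_t)$ is replaced by any number in $[-L,L]$ chosen by an adversary who sees the past and $X_t$, but not $A_t$.

**Theorem 2.** Every policy has $R_T\ge c\,T^e$ on some instance of $\mathcal P(\beta,\gamma,k)$ with uniform contexts.

For $k=1$, the minimax regret is thus as follows, up to logarithms.

| Baseline | Affine effect | $\gamma$-Hölder effect |
|---|---|---|
| $0\le\beta\le1$, or adversarial | $T^{1/3}$ | $T^{(\gamma+d-1)/(3\gamma+d-1)}$ |
| $1\le\beta\le\gamma$ | $T^{1/(2\beta+1)}$ | $T^{(\gamma/\beta+d-1)/(2\gamma+\gamma/\beta+d-1)}$ |

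At $\beta=\gamma$ the exponent is that of [4]. A rougher baseline lowers the usable smoothness in one direction only, the one across the boundary, and never below $k$.

The next theorem gives two limits on the use of a smooth baseline. Write $x=(x_1,x')$ and $v=x_1-\frac12$. Let $\mathsf P_0$ be the instance $\rho=1$, $g=0$, $\tau=v$.

**Theorem 3.** Let $k=1$ and $\gamma=\infty$.

(1) Suppose a policy has regret at most $R_0$ on $\mathsf P_0$, where $1\le R_0\le T^{1/3}/500$. Then it has regret at least $c\sqrt{T/R_0}$ on some instance of $\mathcal P(0,\infty,1)$.

(2) Suppose $\beta>1$ and $d>6\beta+1$. If the smoothness of $\rho$ is dropped from (A2), the minimax regret lies between $cT^{1/3}$ and $CT^{1/3}\log^3T$.

By part (1), no policy attains the optimal exponent both for $\beta=0$ and for some $\beta>1$. Moreover, any policy with logarithmic regret on linear rewards loses at least $c\sqrt{T/\log T}$ under some bounded baseline.

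## 6. Learning framework attaining the bound

In round $t$ the learner proceeds as follows.

1. Let $\pi_t$ be the rule that plays a fair coin on $U_t$ and $\operatorname{sign}\hat\tau_t$ elsewhere. Play $A_t\sim\pi_t(\cdot|X_t)$.
2. Independently draw $J_t$ uniformly from $\{\mathrm I,\mathrm{II}\}$ and $u_t$ uniformly from $[-1,1]^d$. Put $c_t=X_t+hu_t$ and $Q_t=Q(c_t,h)$.
3. Suppose $J_t=\mathrm I$. If $X_t\in U_t$ and $\ell_t(X_t)>\varepsilon$, store $(X_t,A_tY_t)$.
4. Suppose $J_t=\mathrm{II}$, $\beta>k$, and $Q_t$ is balanced for $\pi_t$. If the set $\{z\in Q_t\cap U_t:\ell_t(z)>\varepsilon\}$ is nonempty, choose $z_t$ in it with $\ell_t(z_t)$ at least half the supremum of $\ell_t$ on it. Store $(z_t,W_{z_t}(X_t,A_t)Y_t)$.

The point in step 4 is chosen as a function of $c_t$ and the earlier records only. The sets involved are semialgebraic, so the choice can be made measurably. Steps 3 and 4 correspond to the distances (4) and (5), respectively. Step 4 gains information without any additional exploration.

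## 7. The proof of main results

**Proof of Lemma 4.** Fix a cell $B$ and write

$$y_i=\theta_B^\top\phi(z_i)+e_i+\zeta_i,\qquad \zeta_i=y_i-\mathbb E[y_i|\mathcal G_i].$$

By (8) and (9), $|e_i|\le C(\varepsilon+h|\tau(z_i)|)$.

We use Theorem 1 of Abbasi-Yadkori et al. [18]. For predictable vectors $\phi_i$, conditionally $\sigma$-sub-Gaussian $\zeta_i$ and $V=I+\sum\phi_i\phi_i^\top$, it states that with probability at least $1-\delta$, at all times,

$$\Big\|\sum_i\phi_i\zeta_i\Big\|_{V^{-1}}^2\le2\sigma^2\log\big(\det(V)^{1/2}/\delta\big).$$

Take $\delta=T^{-2}$, with $\phi_i=0$ in rounds that add no record to $B$. By (3) there are at most $T$ cells. So with probability at least $1-1/T$, the left side is at most $C\log T$ in every cell and round. We argue by induction on this event.

Suppose $E_i$ holds for all $i<t$. Each record lies in $U_i$ and has $\ell_i>\varepsilon$, so $|\tau(z_i)|\le2\Lambda\ell_i$. Hence $|e_i|\le C(1+h\Lambda)\ell_i$. By Lemma 3,

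$$\Big\|\sum_i\phi(z_i)e_i\Big\|_{V^{-1}}\le\Big(\sum_ie_i^2\Big)^{1/2}\le C(1+h\Lambda)\sqrt{\log T}.$$

For $x\in B$,

$$\hat\tau_t(x)-\theta_B^\top\phi(x)=\phi(x)^\top V^{-1}\Big(\sum_i\phi(z_i)(e_i+\zeta_i)-\theta_B\Big).$$

The Cauchy–Schwarz inequality and (9) give

$$|\hat\tau_t(x)-\tau(x)|\le C_1(1+h\Lambda)\sqrt{\log T}\,\max(\ell_t(x),\varepsilon),$$

where $C_1$ does not depend on $C_0$. Choose $C_0=2C_1$. For large $T$ we have $h\Lambda\le1$, so $E_t$ holds. □

**Proof of Theorem 1.** Let $\mathcal F_{t-1}$ be the history before round $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$, $J_t$, $X_t\mathbf 1\{J_t=\mathrm I\}$ and $c_t\mathbf 1\{J_t=\mathrm{II}\}$.

In step 3 the action is a fair coin. Thus $A_tY_t$ is conditionally sub-Gaussian with mean $\tau(X_t)$, even for an adversarial baseline. In step 4, the law of $X_t$ given $\mathcal G_t$ is $\rho$ conditioned on $Q_t$, so Lemma 2 applies. The records are therefore admissible. The baseline plays no further part in the proof.

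By Lemma 4, rounds in which $E_t$ fails contribute at most $2L$ to $R_T$. On $E_t$, which belongs to $\mathcal F_{t-1}$, a wrong action is possible only on $U_t$, and there $|\tau|\le2w_t$.

Put $\eta_0=2\Lambda\varepsilon$. By (A3) and (A4), contexts with $|\tau|\le\eta_0$ contribute at most

$$CT\eta_0^{1+1/k}\le CT\varepsilon^{1+1/k}\log T. \tag{10}$$

For each of the $O(\log T)$ values $\eta=2^j\eta_0\le L$, $j\ge0$, put

$$D_t=\{x\in U_t:\eta<|\tau(x)|\le2\eta\},\qquad \delta=(2L\eta)^{1/k},\qquad N_\eta=\sum_t\mathbb E\big[\mathbf 1_{E_t}\rho(D_t)\big],$$

where $\rho(D)=\int_D\rho$. This scale contributes at most $4\eta N_\eta$. We have $D_t\subset S^\delta$, and on $E_t$,

$$\ell_t>\eta/(2\Lambda)\ge\varepsilon\quad\text{on }D_t. \tag{11}$$

Let $M_\eta$ count the records located in $S^{\delta+2h}$ with leverage above $\eta/(4\Lambda)$. The cells meeting $S^{\delta+2h}$ lie in $S^{\delta+3b}$. By (A4) there are at most $C(\delta+b)b^{-d}$ of them. Lemma 3 gives

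$$M_\eta\le C(\delta+b)b^{-d}\eta^{-2}\log^2T. \tag{12}$$

To finish, we need Lemma 5.

**Lemma 5.** $N_\eta\le C\min(1,\delta/h)\,\mathbb EM_\eta$.

**Proof:** If $E_t$ holds, $X_t\in D_t$ and $J_t=\mathrm I$, then by (11) a record counted by $M_\eta$ is made. So $N_\eta\le2\mathbb EM_\eta$. This proves the lemma when $\delta>h/4$. That case always occurs if $\beta\le k$, because then $h=\varepsilon^{1/k}\le\delta$.

Now suppose $\beta>k$ and $\delta\le h/4$. Condition on $\mathcal F_{t-1}$ and assume $E_t$. Let $\mathcal C$ be the set of centers $c$ for which $Q(c,h)$ is balanced and meets $D_t$.

Take $x\in D_t$ and $\|c-x\|\le h/4$. Some $x_0\in S$ lies within $h/4$ of $x$, so $Q(c,h)\supset Q(x_0,h/2)$. By (A5), each sign of $\tau$ occupies volume at least $(h/2)^d/L$ in this set. On $E_t$, the rule $\pi_t$ plays the correct sign with probability at least $1/2$. Hence $Q(c,h)$ is balanced and $c\in\mathcal C$. It follows that

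$$\mathbb P(X_t\in D_t,\ c_t\in\mathcal C)\ge4^{-d}\rho(D_t).$$

On the other hand, a balanced window has volume at least $c_0h^d$. For $c\in\mathcal C$, conditions (A2) and (A4) give

$$\mathbb P(X_t\in D_t\mid c_t=c)\le\frac{\rho(S^\delta\cap Q(c,h))}{\rho(Q(c,h))}\le C\frac\delta h .$$

Therefore $\rho(D_t)\le C(\delta/h)\,\mathbb P(c_t\in\mathcal C)$.

If $c_t\in\mathcal C$ and $J_t=\mathrm{II}$, then by (11) step 4 makes a record within $2h$ of $D_t$, with leverage above $\eta/(4\Lambda)$. This record is counted by $M_\eta$. Taking expectations and summing over $t$ proves the lemma. □

Since $h\le b$, we have $\min(1,\delta/h)(\delta+b)\le2\delta b/h$. By Lemma 5, (12), (3) and $\eta\ge\varepsilon$,

$$\eta N_\eta\le C\,\frac{\eta^{1/k-1}}{hb^{d-1}}\log^2T\le CT\varepsilon^{1+1/k}\log^2T .$$

Sum over $\eta$ and add (10). Since $T\varepsilon^{1+1/k}=T^e$, Theorem 1 follows. □

**Proof of Theorem 2.** The baseline will be chosen to cancel a change in the effect whenever the correct action is played away from the boundary.

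Partition $[0,1]^{d-1}$ into $b^{1-d}$ cubes of side $b$. Their products with the $x_1$-interval are called columns. Let $\varphi_j(x')\in[0,1]$ be rescaled copies of one smooth bump, supported inside cube $j$ and equal to $1$ on the concentric cube of side $b/2$. If $d=1$ or $\gamma=\infty$, use one column and $\varphi_1=1$.

Let $\psi:\mathbb R\to[-1,1]$ be smooth, with $\psi(u)=\operatorname{sign}u$ for $|u|\ge2$. For a sign vector $\omega$, put $\Phi_\omega=\sum_j\omega_j\varphi_j$ and

$$\rho=1,\qquad \tau_\omega=v^k+\varepsilon\Phi_\omega^k,\qquad g_\omega=-\varepsilon\Phi_\omega^k\,\psi(v/h).$$

We first check that these instances belong to the class. Derivatives of order $i$ of $\varepsilon\Phi_\omega^k$ and of $g_\omega$ are $O(\varepsilon b^{-i})$ and $O(\varepsilon h^{-i})$, respectively. Since $h^\beta\ge\varepsilon$, and $b^\gamma\ge\varepsilon$ for finite $\gamma$, condition (A1) holds.

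The zero set is the graph $v=-\varepsilon^{1/k}\Phi_\omega(x')$. Its Lipschitz constant is bounded by (3), and it stays away from the faces $x_1=0$ and $x_1=1$. This gives (A4) and (A5). Condition (A3) follows from the inequality $|v^k-y^k|\ge2^{1-k}|v-y|^k$ for odd $k$.

Let $R_j(\omega)$ be the regret incurred in column $j$, and put $r_*=T\varepsilon^{1+1/k}b^{d-1}$. Let $\omega'$ be $\omega$ with coordinate $j$ reversed. We claim that

$$R_j(\omega)+R_j(\omega')\ge c\,r_*. \tag{13}$$

We may assume $R_j(\omega)\le r_*$. The mean reward is

$$av^k+\varepsilon\Phi_\omega^k\big(a-\psi(v/h)\big).$$

Under $\omega$ and $\omega'$ the means differ by at most $4\varepsilon$. They differ only in column $j$, and there only when $|v|<2h$ or $a\ne\operatorname{sign}v$.

If $|v|\ge2h$, then $\tau_\omega$ has the sign of $v$ and $|\tau_\omega|\ge h^k$. The expected number of wrong actions in that part of column $j$ is thus at most $r_*/h^k\le Thb^{d-1}$. By the chain rule and (3), the laws of the whole history satisfy

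$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le8\varepsilon^2\cdot5Thb^{d-1}\le40\cdot2^{d-1}.$$

The set $K=\{\varphi_j=1,\ |v|^k\le\varepsilon/2\}$ has volume at least $\varepsilon^{1/k}(b/2)^{d-1}$. On $K$ the two instances have opposite optimal actions, and a mistake costs at least $\varepsilon$.

The Bretagnolle–Huber inequality [19, Lemma 2.6] states that $P(F)+P'(F^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ for every event $F$. Apply it to the action in round $t$ given $X_t=x\in K$. Integrating over $K$ and summing over $t$ gives (13). Finally, average over $\omega$ and sum over the $b^{1-d}$ columns. The average regret is at least $cT\varepsilon^{1+1/k}=cT^e$. □

**Proof of Theorem 3.** For part (1), put $\Delta=\frac18(R_0T)^{-1/4}$. Let $\mathsf P_1$ be the instance

$$\rho=1,\qquad \tau=v+\Delta,\qquad g=-\Delta\operatorname{sign}v .$$

Its mean reward equals that of $\mathsf P_0$ when $a=\operatorname{sign}v$, and differs by $2\Delta$ otherwise.

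Split the contexts at $|v|=r$. Under $\mathsf P_0$, the expected number of wrong actions is at most $2rT+R_0/(2r)$, which equals $2\sqrt{R_0T}$ for $r=\frac12\sqrt{R_0/T}$. Hence the divergence from $\mathsf P_0$ to $\mathsf P_1$ is at most $4\Delta^2\sqrt{R_0T}=1/16$. By Pinsker's inequality, the total variation distance is less than $1/4$.

Let $N_\pm$ count the rounds with $-2\Delta/3\le v\le-\Delta/3$ and action $\pm1$. Their sum is binomial with mean $T\Delta/3\to\infty$, so it is at least $T\Delta/6$ with probability at least $7/8$. Under $\mathsf P_0$, each round counted by $N_+$ costs at least $2\Delta/3$. By Markov's inequality,

$$\mathsf P_0(N_+>T\Delta/12)\le\frac{18R_0}{T\Delta^2}\le\frac18 .$$

The event $F=\{N_-\ge T\Delta/12\}$ therefore has probability at least $3/4$ under $\mathsf P_0$, and at least $1/2$ under $\mathsf P_1$. When $\tau=v+\Delta$, the loss on $F$ is at least $T\Delta^2/18=c\sqrt{T/R_0}$. This proves part (1).

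For part (2), the upper bound is Theorem 1 with $\beta=0$. For the lower bound, take $R_0=T^{1/3}/500$. We may assume that the regret on $\mathsf P_0$ is at most $R_0$. Then $\Delta\asymp T^{-1/3}$ and $\mathsf P_1(F)\ge1/2$. We imitate $\mathsf P_1$ by a mixture of instances with smooth baselines, using correlated perturbations in the manner of Robins et al. [20].

Take a smooth $\varphi$ supported in $(-1,1)^{d-1}$ with $\sum_{j\in\mathbb Z^{d-1}}\varphi(u-j)^2=1$. With $\lambda=\Delta^{1/\beta}$ and independent fair signs $\omega_j$, put

$$\Xi(x')=\sum_j\omega_j\varphi(x'/\lambda-j),\quad \rho=1+2^{-d}\,\Xi\operatorname{sign}v,\quad g=-2^d\Delta\,\Xi,\quad \tau=v+\Delta .$$

Since $|\Xi|\le2^{d-1}$, the function $\rho$ is a density with values in $[1/2,3/2]$. Also $\|g\|_{C^\beta}\le C$.

Given the policy's own randomness, the history is determined by the pairs $(X_t,Z_t)$, where $Z_t=g(X_t)+\xi_t$. Let $n$ be the standard normal density, and put

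$$p(x,z)=\mathbb E_\omega\big[\rho(x)\,n(z-g(x))\big].$$

This density has a uniform $x$-marginal. If the points $x_t'$ are pairwise at least $2\lambda$ apart, the values $\Xi(x_t')$ are independent, and the mixture density of the $T$ pairs equals $\prod_tp(x_t,z_t)$. The total variation distance between the mixture and $p^{\otimes T}$ is thus at most $T^2(4\lambda)^{d-1}$. This tends to zero because $d-1>6\beta$.

Since $\mathbb E_\omega\Xi=0$ and $\mathbb E_\omega\Xi^2=1$, we have $\mathbb E_\omega[\rho g]=-\Delta\operatorname{sign}v$. So under $p$, given $x$,

$$Z=-\Delta\operatorname{sign}v+\Gamma+\xi,$$

where $\Gamma$ is centered, independent of $\xi$, and bounded by $C\Delta$. Under $\mathsf P_1$ the same formula holds with $\Gamma=0$. With $\Gamma'$ an independent copy of $\Gamma$, the $\chi^2$ divergence between these conditional laws is $\mathbb E\exp(\Gamma\Gamma')-1\le C\Delta^4$.

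Since $T\Delta^4\to0$, the mixture is within $o(1)$ of $\mathsf P_1$ in total variation. Some instance of the mixture therefore gives $F$ probability at least $1/3$. Its regret is at least $T\Delta^2/54\ge cT^{1/3}$. □

## 8. Conclusion

The variance of the error removes an unknown baseline, but it carries information only where both actions are played. A policy with small regret does this mainly in a thin layer around the decision boundary. At accuracy $\varepsilon$, randomization supplies a layer of width $\varepsilon^{1/k}$, and smoothness of the baseline supplies one of width $\varepsilon^{1/\beta}$. The wider layer determines the minimax regret.

The upper and lower bounds differ by a factor $\log^3T$, and they concern two actions and regular boundaries. We have not determined the rate for rough unknown densities when $\beta>1$ and $d\le6\beta+1$, nor proved that the trade-off in Theorem 3(1) is attained.
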